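\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\calZ}{{\cal Z}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbS}{{\mathbb S}}

\begin{document}

\title{A short proof of strong consistency for the estimator of the shape
of star-shaped distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The density contours of a star-shaped distribution have a common shape, which
can be recovered from the density of the direction of an observation.
Kamiya [arXiv:1701.05994] used this fact to construct a kernel estimator of the
shape, and derived its strong consistency in the Hausdorff distance from a
theorem of Bai, Rao and Zhao on uniform convergence. We give a short
self-contained proof. It rests on Markov's inequality for one integral over the
sphere, and needs no step-function approximation, covering argument or
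empirical process theory. We also show by counterexamples that the printed
statement needs two amendments. Riemann integrability of the kernel, which the
original proof assumes, has to be included in the statement. In dimension two,
the kernel must in addition put negligible weight near the antipode.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A star-shaped distribution on $\bbR^p$ has a density which is constant on each
dilate of the boundary of a fixed star-shaped set (Kamiya, Takemura and Kuriki
\cite{KTK08}). This boundary is called the shape. It is an ellipsoid for an
elliptically contoured distribution, but in general it need not be convex,
smooth or symmetric.

Kamiya \cite{Kam17} estimated the shape by means of a kernel estimator of the
density of the direction (Hall, Watson and Cabrera \cite{HWC87}), and his
Theorem 3.1 asserts strong consistency in the Hausdorff distance. His proof
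reduces the assertion to almost sure uniform convergence of the kernel
estimator. That convergence is the substantial part of the problem, and it is
taken from Theorem 2 of Bai, Rao and Zhao \cite{BRZ88}. Whenever we refer to
\cite{BRZ88}, we mean its results in the form quoted in \cite{Kam17}.

The difficulty is that the kernel may be discontinuous and of unbounded
variation. Devroye and Wagner \cite{DW80} treated Riemann integrable kernels
in Euclidean space (see also Bertrand-Retali \cite{BR78}), and Wu and Wu
\cite{WW20} carried their method over to manifolds, with rates of convergence.
In this method the kernel is approximated by a step function, the exceptional
set and the tail are estimated separately, and the empirical measure is
controlled uniformly over a class of sets. Other approaches restrict the
kernel, for example by a Vapnik--Chervonenkis condition (Gin\'e and Guillou
\cite{GG02}, Zhang and Chen \cite{ZC21}), and so do not cover all the kernels
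in question.

We prove the theorem here from first principles. If the kernel estimator has a
large error at one point, then a slightly enlarged kernel gives a large error
on a whole spherical cap. This makes a certain exponential integral over the
sphere at least $n^2$, although its expectation is bounded. Markov's inequality
and the Borel--Cantelli lemma then finish the proof, for the bias and the
random error together. Both ideas have classical sources. Local suprema are
used in the consistency proof of Wald \cite{Wal49} and in bracketing proofs of
uniform laws of large numbers (DeHardt \cite{DeH71}). Bounding a supremum by
the integral of an exponential is the device of Salem and Zygmund \cite{SZ54}
for random trigonometric polynomials. Our contribution is to combine them in
this problem.

Theorem 3.1 of \cite{Kam17} is false as printed, for two reasons. First, its
statement omits the Riemann integrability of the kernel, which is assumed in
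the argument leading to it. Second, for $p=2$ it fails even for Riemann
integrable kernels. For $p\ge3$ we prove the theorem under exactly the
assumptions used in \cite{Kam17}. For $p=2$ we add one tail condition, which is
satisfied by all nonincreasing kernels and all compactly supported kernels.

The paper is arranged as follows. Section \ref{sec:star-shaped} expresses the
shape through the density of the direction. Section \ref{sec:estimator} gives
the estimator and the assumptions, and Section \ref{sec:consistency} contains
the proof. The two counterexamples are in Section \ref{sec:examples}, and
Section \ref{sec:remarks} closes with a few remarks.

\section{Star-shaped distribution and its shape}
\label{sec:star-shaped}

This section fixes the model and the sets to be estimated.

Let $p\ge2$, and let $r:\bbR^p\setminus\{{\bf 0}\}\to\bbR_{>0}$ be continuous
with $r(cx)=cr(x)$ for $c>0$. We write $\|\cdot\|$ for the Euclidean norm and
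$du$ for surface measure on the unit sphere $\bbS^{p-1}$. As in \cite{Kam17},
we normalize $r$ by $\int_{\bbS^{p-1}}r(u)^{-p}du=1$. A random vector $x$ is
star-shaped if it has a density of the form $h(r(x))$. Its shape and the
corresponding solid set are
\[
Z:=\{x: r(x)=1\},\qquad \calZ:=\bigcup_{0\le c\le1}cZ .
\]

In polar coordinates, the direction $x/\|x\|$ is seen to have density
\[
f(u)=\int_0^\infty h(\rho\,r(u))\rho^{p-1}d\rho
=r(u)^{-p}\int_0^\infty h(\rho)\rho^{p-1}d\rho
\]
(cf.\ Theorem 4.1 of \cite{KTK08}). Since $f$ and $r^{-p}$ both integrate to
one over $\bbS^{p-1}$, we have $f=r^{-p}$. Thus $f$ is continuous, and
\begin{equation}
\label{eq:Z}
Z=\left\{f(u)^{1/p}u: u\in\bbS^{p-1}\right\}.
\end{equation}

\section{Estimation of the shape}
\label{sec:estimation}

We first recall the estimator (Section \ref{sec:estimator}) and then establish
its consistency (Section \ref{sec:consistency}).

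\subsection{The estimator}
\label{sec:estimator}

Let $x_1,x_2,\ldots$ be i.i.d.\ with density $h(r(x))$, and put
$u_i:=x_i/\|x_i\|$. Take a bandwidth $\eta=\eta_n>0$ and a measurable kernel
$L:\bbR_{\ge0}\to\bbR_{\ge0}$ with $0<\int_0^\infty L(s)s^{(p-3)/2}ds<\infty$.
The kernel estimator of $f$ is
\begin{equation}
\label{eq:fhat}
\hat f_n(u):=\frac{C(\eta)}{n\eta^{p-1}}\sum_{i=1}^n
L\left(\frac{1-u^Tu_i}{\eta^2}\right),
\end{equation}
where $1/C(\eta):=\eta^{1-p}\int_{\bbS^{p-1}}L((1-u^Ty)/\eta^2)dy$ does not
depend on $u$. Kamiya's estimators of $Z$ and $\calZ$ are
\[
\hat Z_n:=\left\{\hat f_n(u)^{1/p}u: u\in\bbS^{p-1}\right\},\qquad
\hat\calZ_n:=\bigcup_{0\le c\le1}c\hat Z_n .
\]
Their errors are measured by the Hausdorff distance $\delta_H$: the infimum of
the $\delta>0$ such that every point of either set is within $\delta$ of some
point of the other.

Put $\bar L(s):=\sup\{L(s'): s'\ge0,\ |\sqrt{s'}-\sqrt s|<1\}$. We use the
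following conditions.
\begin{enumerate}
\item $L$ is bounded and $\int_0^\infty\bar L(s)s^{(p-3)/2}ds<\infty$.
\item $\eta_n\to0$ and $n\eta_n^{p-1}/\log n\to\infty$.
\item $L$ is Riemann integrable on bounded intervals.
\item If $p=2$, then
$\displaystyle\frac1{\eta_n}\int_{\pi/2}^{\pi}
\bar L\left(\frac{1-\cos\theta}{\eta_n^2}\right)d\theta\to0$.
\end{enumerate}
Conditions 1 and 2 are the hypotheses of Theorem 3.1 of \cite{Kam17}, and
Condition 3 is the further assumption made in its proof. Condition 4 is new,
and is void for $p\ge3$.

\subsection{Strong consistency}
\label{sec:consistency}

Throughout this subsection Conditions 1--4 are in force. We compute the limits
of kernel averages, deduce that $\hat f_n\to f$ uniformly, and then pass to the
sets.

Because $1-u^Ty=\|u-y\|^2/2$ on the sphere, it is convenient to work with
\[
K(t):=L(t^2/2),\qquad
\bar K(t):=\bar L(t^2/2)=\sup\{K(t'): t'\ge0,\ |t'-t|<\sqrt2\}.
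\]
Let $J(t):=\omega t^{p-2}$, where $\omega$ is the area of $\bbS^{p-2}$
($\omega=2$ for $p=2$), and write $I(\varphi):=\int_0^\infty\varphi J\,dt$. The
substitution $s=t^2/2$ shows that $0<I(K)\le I(\bar K)<\infty$. Multiplying $L$
by a positive constant leaves $\hat f_n$ unchanged, so we assume $I(K)=1$. With
$m:=n\eta^{p-1}$, we have
\[
\hat f_n=C(\eta)g_n,\qquad
g_n(u):=\frac1m\sum_{i=1}^nK\left(\frac{\|u-u_i\|}{\eta}\right).
\]

\medskip
\noindent{\it Kernel averages.}
The angle $\theta$ between $u$ and $y$ carries the measure
$\omega\sin^{p-2}\theta\,d\theta$ when $y$ carries $dy$. Substituting
$\eta t=\|u-y\|=2\sin(\theta/2)$, we get, for bounded measurable $F$,
\begin{equation}
\label{eq:polar}
\eta^{1-p}\int_{\bbS^{p-1}}F\left(\frac{\|u-y\|}{\eta}\right)dy
=\int_0^\infty FJ_n\,dt,
\end{equation}
where $J_n(t):=J(t)(1-\eta^2t^2/4)^{(p-3)/2}$ for $t<2/\eta$, and $J_n(t):=0$
otherwise. Clearly $J_n\to J$ pointwise. Moreover,
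\begin{equation}
\label{eq:jacobian}
\int_0^\infty\bar K\,|J_n-J|\,dt\to0 .
\end{equation}
For $p\ge3$ this follows by dominated convergence, since $0\le J_n\le J$. For
$p=2$ we have $J_n\le\sqrt2J$ outside the interval $(\sqrt2/\eta,2/\eta)$, so
the same argument applies there. This interval corresponds to
$\pi/2<\theta<\pi$, and $0\le J_n-J\le J_n$ on it. Its contribution is
therefore at most twice the quantity in Condition 4.

Now let $\varphi$ be measurable with $|\varphi|\le c\bar K$ for a constant $c$,
and let $g$ be continuous on $\bbS^{p-1}$. Then
\begin{equation}
\label{eq:mean}
\eta^{1-p}\int_{\bbS^{p-1}}\varphi\left(\frac{\|u-y\|}{\eta}\right)g(y)\,dy
\to I(\varphi)g(u)\quad\text{uniformly in }u .
\end{equation}
Indeed, let $w(\rho):=\sup\{|g(y)-g(u)|:\|u-y\|\le\rho\}\le2\max|g|$. Writing
$g(y)=g(u)+\{g(y)-g(u)\}$ and using \eqref{eq:polar}, we bound the difference
between the two sides of \eqref{eq:mean} by
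\[
c\int_0^\infty\bar K(t)w(\eta t)J(t)\,dt
+3c\max|g|\int_0^\infty\bar K\,|J_n-J|\,dt .
\]
This bound is free of $u$, and tends to zero by dominated convergence and
\eqref{eq:jacobian}. Taking $\varphi=K$ and $g=1$ gives $C(\eta_n)\to1$.

\medskip
\noindent{\it Uniform convergence.}
Fix $\epsilon>0$ and a sign $\sigma\in\{1,-1\}$. We shall show that, with
probability one,
\begin{equation}
\label{eq:one-sided}
\sup_{u\in\bbS^{p-1}}\sigma\{g_n(u)-f(u)\}\le3\epsilon
\quad\text{for all large }n .
\end{equation}
For $0<\lambda\le1$, define
\[
G_\lambda(t):=\sup\{\sigma K(t'): t'\ge0,\ |t'-t|<\lambda\},\qquad
\varphi_\lambda:=\frac{e^{\lambda G_\lambda}-1}{\lambda}.
\]
The function $G_\lambda$ is lower semicontinuous, hence Borel. We have
$|G_\lambda|\le\bar K$, and so $|\varphi_\lambda|\le e^{\sup K}\bar K$. As
$\lambda\to0$, $\varphi_\lambda$ tends to $\sigma K$ at each continuity point
of $K$. By Condition 3 and Lebesgue's criterion, almost every point is such a
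point. Dominated convergence gives $I(\varphi_\lambda)\to\sigma$, and we fix
$\lambda$ so that $|I(\varphi_\lambda)-\sigma|\max f<\epsilon$.

Put $Y_n(v):=\sum_{i=1}^nG_\lambda(\|v-u_i\|/\eta)$. By independence, the
inequality $1+a\le e^a$, and \eqref{eq:mean} with $\varphi=\varphi_\lambda$ and
$g=f$, we have
\[
E\,e^{\lambda Y_n(v)}
=\left\{1+\lambda E\,\varphi_\lambda\left(\frac{\|v-u_1\|}{\eta}\right)\right\}^n
\le e^{\lambda m\{\sigma f(v)+\epsilon\}}
\]
for all large $n$, simultaneously for all $v\in\bbS^{p-1}$. Hence
\begin{equation}
\label{eq:W}
W_n:=\int_{\bbS^{p-1}}
\exp\left(\lambda\left[Y_n(v)-m\{\sigma f(v)+\epsilon\}\right]\right)dv
\end{equation}
has expectation at most the area of $\bbS^{p-1}$ for large $n$. Markov's
inequality gives $P(W_n\ge n^2)=O(n^{-2})$. By the Borel--Cantelli lemma, with
probability one, $W_n<n^2$ for all large $n$.

Consider the caps $D_u:=\{v\in\bbS^{p-1}:\|v-u\|<\lambda\eta\}$. By
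\eqref{eq:polar}, each has area $(m/n)\int_0^\lambda J_n\,dt$, and the integral
has a positive limit. Thus Condition 2 and the uniform continuity of $f$ give a
nonrandom $n_0$ such that, for $n\ge n_0$ and all $u$,
\[
{\rm area}(D_u)\ge\frac1n,\qquad
\sup_{v\in D_u}|f(v)-f(u)|\le\epsilon,\qquad
\lambda\epsilon m\ge3\log n .
\]
Suppose that $n\ge n_0$ and $\sigma\{g_n(u)-f(u)\}>3\epsilon$ for some $u$. If
$v\in D_u$, then $\|v-u_i\|/\eta$ and $\|u-u_i\|/\eta$ differ by less than
$\lambda$ for every $i$. The definition of $G_\lambda$ then gives
\[
Y_n(v)\ge m\sigma g_n(u)>m\{\sigma f(u)+3\epsilon\}
\ge m\{\sigma f(v)+2\epsilon\}.
\]
Integrating over $D_u$ alone in \eqref{eq:W}, we find
$W_n\ge e^{\lambda\epsilon m}/n\ge n^2$. With probability one this happens for
only finitely many $n$, which proves \eqref{eq:one-sided}.

Apply \eqref{eq:one-sided} with both signs and $\epsilon=1,1/2,1/3,\ldots$.
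Since $C(\eta_n)\to1$ and $f$ is bounded, we obtain
\begin{equation}
\label{eq:uniform}
\epsilon_n:=\sup_{u\in\bbS^{p-1}}|\hat f_n(u)-f(u)|\to0\quad{\rm a.s.}
\end{equation}

\medskip
\noindent{\it Passage to the sets.}
Following \cite{Kam17}, pair the point $cf(u)^{1/p}u$ with
$c\hat f_n(u)^{1/p}u$, where $0\le c\le1$. These points are at most
$\epsilon_n^{1/p}$ apart, because $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$ for
$a,b\ge0$. By \eqref{eq:Z}, the pairs exhaust $\calZ$ and $\hat\calZ_n$, and
those with $c=1$ exhaust $Z$ and $\hat Z_n$. Both Hausdorff distances are
therefore at most $\epsilon_n^{1/p}$.

We have proved the following theorem.

\begin{theorem}
\label{th:main}
Let $x_1,x_2,\ldots$ be i.i.d.\ from a star-shaped distribution $h(r(x))dx$ on
$\bbR^p\setminus\{{\bf 0}\}$, $p\ge2$, where $r$ is positive, continuous,
positively homogeneous of degree one, and $\int_{\bbS^{p-1}}r(u)^{-p}du=1$.
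Let $\hat Z_n$ and $\hat\calZ_n$ be formed from the kernel estimator
\eqref{eq:fhat}. Suppose that Conditions 1--3 hold and, if $p=2$, that
Condition 4 holds as well. Then, with probability one,
\[
\delta_H(\hat Z_n,Z)\to0\qquad\text{and}\qquad
\delta_H(\hat\calZ_n,\calZ)\to0 .
\]
\end{theorem}

Condition 4 follows from Conditions 1 and 2 whenever $\sqrt sL(s)$ is bounded.
In that case $t\bar K(t)$ is bounded by some $B$. For $\pi/2<\theta<\pi$ we
have $t=2\sin(\theta/2)/\eta\ge1/\eta$, so $\bar K(t)/\eta\le B$. Splitting the
integral at $\theta=\pi-\gamma$ and using $d\theta/\eta=dt/\cos(\theta/2)$, we
bound the quantity in Condition 4 by
\[
B\gamma+\frac1{\sin(\gamma/2)}\int_{1/\eta}^\infty\bar K(t)\,dt .
\]
Now let $n\to\infty$ and then $\gamma\to0$. This covers compactly supported
kernels. It also covers nonincreasing kernels, for which
$2\sqrt sL(s)\le\int_0^\infty L(s')s'^{-1/2}ds'$. In particular, the theorem
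applies in every dimension to the two kernels named in \cite{Kam17}, the von
Mises kernel $e^{-s}$ and the indicator $1(s<1)$.

\section{Illustrations by counterexamples}
\label{sec:examples}

This section shows that neither Condition 3 (Section \ref{sec:baire}) nor
Condition 4 (Section \ref{sec:antipode}) can be deleted. Each example satisfies
all the hypotheses of Theorem 3.1 of \cite{Kam17} and violates both of its
conclusions. The proof above does not depend on this section.

\subsection{A kernel which is not Riemann integrable}
\label{sec:baire}

Take any $p\ge2$, any star-shaped distribution, and any bandwidths satisfying
Condition 2. Let $U_k\subset\bbR$ be an open set of measure less than $1/k$
which contains the rationals, and put $A:=\bigcap_kU_k$. The kernel
\[
L(s):=e^{-s}\{1+1(s\in A)\}
\]
satisfies Conditions 1 and 4. Since $A$ is a null set, $L$ has the same
constant $C(\eta)$ as the von Mises kernel, whose estimator we denote by
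$\tilde f_n$.

The map $u\mapsto(1-u^Tu_i)/\eta^2$ sends each open cap onto a nondegenerate
interval, so the preimage of $U_k$ is open and dense in $\bbS^{p-1}$. By
Baire's theorem, there is a dense set of $u$ at which $(1-u^Tu_i)/\eta^2\in A$
for all $i\le n$. On this set $\hat f_n=2\tilde f_n$, and
$\hat f_n\le2\tilde f_n$ everywhere. As $\tilde f_n$ is continuous,
\eqref{eq:uniform} for $\tilde f_n$ gives
\[
\sup\hat f_n=2\max\tilde f_n\to2\max f\quad{\rm a.s.}
\]
Thus the supremum of $\|z\|$ over $\hat Z_n$, or over $\hat\calZ_n$, tends to
$(2\max f)^{1/p}$. Over $Z$ or $\calZ$ it equals $(\max f)^{1/p}$. With
probability one, neither Hausdorff distance tends to zero.

\subsection{A kernel which concentrates at the antipode}
\label{sec:antipode}

Let $p=2$, assume Conditions 1 and 2, and take a star-shaped distribution with
$Eu_1\ne{\bf 0}$. One such distribution is given by $f(u)=(2+u(1))/(4\pi)$,
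$r(x)=\|x\|f(x/\|x\|)^{-1/2}$ and $h(\rho)=e^{-\rho^2/2}$, where $u(1)$ is the
first coordinate of $u$. Put
\[
\ell_n(\theta):=L\left(\frac{1-\cos\theta}{\eta^2}\right),\qquad
a_n:=\int_0^{\pi/2}\ell_n\,d\theta,\qquad
b_n:=\int_{\pi/2}^{\pi}\ell_n\,d\theta .
\]
We claim that if either Hausdorff distance tends to zero with positive
probability, then
\begin{equation}
\label{eq:necessary}
b_n/\eta_n\to0 .
\end{equation}
In other words, Condition 4 with $L$ in place of $\bar L$ is necessary.

Fix a sample sequence along which one of the distances tends to zero and
$n^{-1}\sum_{i=1}^n u_i\to Eu_1$. Set $r({\bf 0}):=0$. All points of $\hat Z_n$
are within $o(1)$ of $\calZ=\{r\le1\}$, and $r$ is uniformly continuous on
bounded sets. Hence
\[
\{\hat f_n(u)/f(u)\}^{1/2}=r\left(\hat f_n(u)^{1/2}u\right)\le1+o(1)
\]
uniformly in $u$. Since $\hat f_n$ and $f$ both integrate to one,
$\int|\hat f_n-f|\,du=2\int(\hat f_n-f)_+\,du\to0$, and so
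$\int u\hat f_n(u)\,du\to Eu_1$. On the other hand, symmetry gives
\[
\int_{\bbS^1}u\hat f_n(u)\,du=\frac{\beta_n}{n}\sum_{i=1}^nu_i,\qquad
\beta_n:=\frac{\int_0^\pi\ell_n(\theta)\cos\theta\,d\theta}{a_n+b_n}
\le\frac{a_n}{a_n+b_n}.
\]
Therefore $\beta_n\to1$, which forces $b_n=o(a_n)$. By \eqref{eq:polar},
$2a_n/\eta=\int_0^{\sqrt2/\eta}KJ_n\,dt\le\sqrt2I(K)$. This proves
\eqref{eq:necessary}.

Now take $L(s):=K(\sqrt{2s})$ with
\[
K(t):=1(t\le1)+\sum_{k=1}^\infty2^{-k}\,1(16^k-1\le t\le16^k).
\]
This is a step function on every bounded interval, and
$\int_0^\infty\bar K\,dt<\infty$ because $\sum2^{-k}<\infty$. So Conditions 1
and 3 hold. For $n\ge256$, let $k=k(n)$ be the largest integer with
$16^k\le\sqrt n$, and put $\eta_n:=2\cdot16^{-k}$. Then $\eta_n\to0$ and
$n\eta_n\ge2\sqrt n$, so Condition 2 holds too. For $\pi-4^{-k}\le\theta\le\pi$,
\[
16^k\ge\frac{2\sin(\theta/2)}{\eta_n}=16^k\cos\frac{\pi-\theta}{2}
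\ge16^k-\frac18,
\]
and hence $\ell_n(\theta)=2^{-k}$. It follows that $b_n\ge8^{-k}$ and
$b_n/\eta_n\ge2^{k-1}\to\infty$, so \eqref{eq:necessary} fails. With
probability one, neither Hausdorff distance tends to zero.

In this example $C(\eta_n)=\eta_n/\{2(a_n+b_n)\}\to0$. Thus, for $p=2$, an
extra condition is also needed in the two results which \cite{Kam17} quotes
from \cite{BRZ88}: the formula for $\lim C(\eta_n)$ and the uniform convergence
of $\hat f_n$.

\section{Concluding remarks}
\label{sec:remarks}

We have derived the strong consistency of Kamiya's estimator from one limit
formula for kernel averages, \eqref{eq:mean}, and one application of Markov's
inequality, to \eqref{eq:W}. The argument uses nothing about the density $f$
except its continuity. It therefore proves the uniform convergence
\eqref{eq:uniform} for every continuous density on the sphere, under Conditions
1--4.

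The special role of $p=2$ comes from the exponent $(p-3)/2$ in $J_n$, which is
negative only on the circle. In that case Condition 4 and the necessary
condition \eqref{eq:necessary} are equivalent for kernels with
$\bar L(s)=O(L(s))$ as $s\to\infty$. We do not claim that Condition 4 is
necessary for every kernel.

\end{document}
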